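# THE PRICE OF MANY GRAINS: SHARED CONTEXT AND SIMULTANEOUS CERTIFICATION IN AGENT CONSENSUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A shared random context can correlate stochastic agents without changing any agent's output law. If the agents have the same class law at one grain, such a context lets an observer certify their plurality up to the classical fault fraction $1/3$. We ask what remains when one set of replies must be certified at $k$ grains. We work with large groups, a common view, and honest agents drawn independently from a population. If each grain has two classes that are equally likely for every agent, the worst-case threshold is exactly $1/(2k+1)$. Order $1/k$ persists for any number of classes if the agents share class laws whose modal masses are bounded below, and it can fail without that bound. These contexts depend on the population. Under the same conditions, a context fixed in advance tolerates order $k^{-3/2}$ and, in the worst case, no more. Two samples per agent attain this order. Finally, a context fixed in advance can give unanimity at every grain where the agents' class laws coincide if and only if all classes are intervals of one linear order.

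## 1 INTRODUCTION

A reply from a language-model agent can be classified by its verdict, its method, or the evidence it uses. Each classification is a *grain*. Grains need not be nested: one method can lead to different verdicts, and two annotators can group the same replies differently.

The GRAIN paper (Anonymous, 2027) shows that a large group can be certified at one grain below the fault fraction $\Delta/(2+\Delta)$, where $\Delta$ is the honest top-two margin. It also shows that a shared context makes this threshold random. There the context is given, but it can also be designed. If all agents have the same class law, draw one class in public and let every agent sample conditionally on it. No agent's output law changes, the margin becomes one, and the threshold returns to $1/3$.

This repair serves a single grain. Agents that look identical at each of two grains may combine the two labels differently, so that aligning them at one grain splits them at the other. **How many faults can a shared context buy when the same replies are certified at several grains?**

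**Three parts of the question.** **Informed contexts (Q1).** What is possible when the designer knows the honest population? **Oblivious contexts (Q2).** What is possible when the rule is fixed before the population is known? **Compatible grains (Q3).** For which families of grains is nothing lost?

**Contributions.**

1. **An exact threshold and its extension** (§4.1–4.2). For balanced two-class grains, margins $\delta_1,\dots,\delta_k$ can be guaranteed in every population exactly when $\sum_j\delta_j\le1$. For arbitrary populations and alphabets, a mean-preserving form of Bang's plank lemma gives margin at least $v_j/(8k)$ at every grain $j$, where $v_j$ is a flexibility parameter defined in §3.
2. **The cost of not knowing the population** (§4.3). With $v_j$ bounded below, the worst-case oblivious threshold has order $k^{-3/2}$. The impossibility holds even when every agent knows its own law exactly.
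3. **A characterisation of compatible grains** (§4.4). A lossless oblivious context exists exactly when the classes have the consecutive-ones property.

All results concern certification of the honest plurality. A context that preserves output laws does not make any agent more accurate.

## 2 RELATED WORK

**Certification.** Xu et al. (2026) give a margin criterion on the observed histogram. Anonymous (2027) derives the honest-margin requirement, the one-grain threshold and its conditional form (Proposition 5, Theorem 7 and Proposition 8 there). We keep that fault model and optimise over contexts, for several grains at once.

**Correlated sampling.** Shared randomness can make samples from laws at total variation distance $d$ agree with probability at least $(1-d)/(1+d)$, which is optimal in the worst case (Holenstein, 2007; Bavarian et al., 2020). This guarantee is empty for our hard two-class populations, whose distinct laws have disjoint supports. An informed context is a mean-preserving splitting in the sense of Kamenica & Gentzkow (2011). Its signal is independent of the agent's type, as in Strack & Yang (2024).

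**Plank theorems.** Near-ties between two classes form a plank. The positive half of Theorem 2 is an application of Bang's lemma (Bang, 1951; see also Ball, 1991). Kadets (2005), Balitskiy (2021) and Ambrus (2022) extend that lemma to more than two choices per index and obtain an uncovered point. Theorem 3 needs a *distribution* on uncovered points with a prescribed mean. We obtain it by combining their exchange argument with a weighted dual of the smallest-enclosing-ball problem.

**Random tie-breaking.** Our two-sample rule is a soft version of one round of tournament sampling, introduced for watermarking by Dathathri et al. (2024). Its analysis adapts the isolation argument of Mulmuley et al. (1987). The matching impossibility uses hypercontractivity (Bonami, 1970), and the answer to Q3 uses a theorem of Tucker (1972).

## 3 PROBLEM FORMULATION

Outputs lie in a finite set $\Omega$. Grains $g_1,\dots,g_k$ map outputs to classes, and each has at least two classes.

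**Definition 1 (Populations).** A *type* is a law $p$ on $\Omega$, and a *population* $\Pi$ is a finitely supported distribution on types. Write $\mu_j$ for the law of $g_j(X)$ when $p\sim\Pi$ and $X\sim p$, and let $\alpha_j=\max_a\mu_j(a)$. The population is *matched at $j$* if every type has class law $\mu_j$ at grain $j$, and *matched* if this holds for all $j$. It is *balanced* if it is matched and every grain has exactly two classes, each of mass $1/2$.

**Definition 2 (Contexts).** A *context* is a random seed $Z$ together with a law $p_Z$ for each type $p$, such that
$$\mathbb E_Z\,p_Z=p. \tag{1}$$
An *informed* context may depend on $\Pi$. An *oblivious* context is defined for all laws on $\Omega$ and depends only on the grains. We write $q_Z=\mathbb E_{p\sim\Pi}\,p_Z$, and $\Delta_j=\Delta_j(Z)$ for the difference between the two largest class masses of $q_Z$ at grain $j$.

By Eq. (1), $p_Z$ is almost surely supported within the support of $p$.

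> **Running example.** Half the agents reply (accept, method A) or (reject, method B), with equal probability. The other half reply (accept, B) or (reject, A), with equal probability. Without a context both margins are zero. Unanimity on the verdict leaves the method tied, and conversely. If the first half follow a shared coin and the second half sample as before, both margins are $1/2$, which tolerates any fault fraction below $1/5$.

**Assumption 1.** (i) Of $n$ agents, $f=\lfloor\beta n\rfloor$ are Byzantine, with $0\le\beta<1$. Honest types are i.i.d. from $\Pi$ and independent of $Z$. Given these, honest agents sample independently from their laws $p_Z$. (ii) Byzantine agents append their replies after seeing $Z$ and the honest replies. (iii) Observers have a common view.

By Proposition 5 of Anonymous (2027), a rule sound for honest-plurality validity can certify a class against every such attack exactly when its honest count exceeds every rival's by more than $2f$. We then call the grain *certified*.

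**Lemma 1 (Margins and faults).** *Fix a population and a context. Let $C_n$ be the probability that all grains are certified, and let $\delta(\beta)=2\beta/(1-\beta)$. Then*
$$\Pr[\min_j\Delta_j>\delta(\beta)]\le\liminf_n C_n\le\limsup_n C_n\le\Pr[\min_j\Delta_j\ge\delta(\beta)].$$

Whenever $k$ also grows, the limit in $n$ is taken first.

A context cannot move deterministic agents, so general bounds need a measure of how much an individual agent varies.

**Definition 3 (Flexibility).** Draw $p\sim\Pi$ and two independent outputs $X,X'\sim p$, and set $s_j(a)=\Pr[g_j(X)=a,\ g_j(X')\ne a]$. Let
$$v_j=\begin{cases}\min\{s_j(a):\mu_j(a)\ge\alpha_j/3\}&\text{if }\alpha_j<3/4,\\ 1/4&\text{if }\alpha_j\ge3/4.\end{cases}$$

In a matched population $s_j(a)=\mu_j(a)(1-\mu_j(a))$, so $v_j\ge\alpha_j/12$. In a balanced population $v_j=1/4$.

## 4 THE PRICE OF MANY GRAINS

### 4.1 BALANCED GRAINS: ONE UNIT OF MARGIN TO SHARE

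**Theorem 2 (Exact threshold; proofs in Appendix A).** *Let $\delta_1,\dots,\delta_k>0$.*

*(i) If $\sum_j\delta_j\le1$, every balanced population has an informed context, whose seed is one fair bit, with $\Delta_j\ge\delta_j$ for all $j$ and both seeds.*

*(ii) If $\sum_j\delta_j>1$, there is a balanced population on $\{\pm1\}^k$, with the coordinates as grains, for which every context has $\Pr[\Delta_j\ge\delta_j\text{ for all }j]=0$.*

*Hence the worst-case threshold for balanced populations is*
$$\beta_k^*=\frac1{2k+1}.$$
*Below it, every balanced population has a context with $C_n\to1$. Above it, some balanced population has $C_n\to0$ under every context.*

The population in (ii) has only $k$ types. Any one of its grains, taken alone, can be certified up to $1/3$.

### 4.2 GENERAL GRAINS: BREAKING EVERY TIE WITHOUT BIAS

In the balanced case, reversing the seed reverses every lead and so preserves the mean. With unequal class masses, the reverse of a good perturbation can create a tie. The next result does not rely on such symmetry.

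**Theorem 3 (Mean-preserving plank lemma).** *For any grains and any population, there is an informed context with finitely many seeds such that, for every seed and every $j$,*
$$\Delta_j\ge\frac{v_j}{8k}.$$
*In a matched population this is at least $\alpha_j/(96k)$.*

The bound does not depend on the number of classes. Together with Theorem 2, it shows that the worst-case threshold is $\Theta(1/k)$ among matched populations whose modal masses are at least a fixed $\alpha\in(0,1/2]$. Without such a bound the threshold stays positive, but its order changes.

**Proposition 4 (Unbounded dispersion).** *(i) Every matched population has an informed context with $\min_j\Delta_j\ge1/(1536k^2)$ for every seed. (ii) For all large perfect cubes $k$, there are $k$ grains and a matched population for which every context has $\mathbb E\min_j\Delta_j=O(k^{-7/6}\sqrt{\log k})$.*

### 4.3 OBLIVIOUS CONTEXTS: TWO SAMPLES GIVE THE OPTIMAL ORDER

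Let the seed consist of independent scores $G_j(a)$, uniform on $[-1,1]$, one for each class of each grain. Put
$$S(x)=k^{-1/2}\sum_jG_j(g_j(x)),\qquad \psi(u)=\tfrac1\pi\arctan u.$$
Under the *two-sample rule*, an agent draws $X,X'$ independently from its own law. It proposes $X$ with probability $\frac12\bigl(1+\psi(S(X)-S(X'))\bigr)$, and $X'$ otherwise.

**Theorem 5 (Two-sample guarantee).** *The two-sample rule is an oblivious context. For every population, every grain with $v_j>0$ and every $\delta>0$,*
$$\Pr[\Delta_j\le\delta]\le 7\delta\sqrt k/v_j^2.$$
*Thus, if all $v_j\ge v>0$ and $\eta\in(0,1)$, all margins exceed $\eta v^2/(7k^{3/2})$ with probability at least $1-\eta$.*

The last step is a union bound. No oblivious context improves on the resulting order.

**Theorem 6 (Oblivious limit).** *Suppose $\delta_kk^{3/2}\to\infty$. For each $k$, fix any oblivious context on $\{\pm1\}^k$, with the coordinates as grains. Then there are balanced populations $\Pi_k$ for which $\Pr[\min_j\Delta_j\ge\delta_k]\to0$.*

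So, with flexibility bounded below, every fault fraction $o(k^{-3/2})$ is tolerated with probability tending to one. For any oblivious context on the cube, a fault fraction $\omega(k^{-3/2})$ defeats certification on some balanced population, also with probability tending to one.

If only most grains must be certified, Theorem 5 allows any fault fraction $o(k^{-1/2})$. In the worst case, knowing the population does not improve this order.

**Proposition 7 (Most grains).** *There is a balanced population on $\{\pm1\}^k$ for which every context has $\sum_j\Delta_j^2\le1$ almost surely. In particular, at most $\delta^{-2}$ grains have margin at least $\delta$.*

### 4.4 COMPATIBLE GRAINS: WHEN ONE THIRD SURVIVES

Call an oblivious context *lossless* if, for every $j$ and every population matched at $j$, it gives $\Delta_j=1$ almost surely. Such a context restores the threshold $1/3$ at all matched grains, without being told which they are.

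**Theorem 8 (Interval criterion).** *A lossless context exists if and only if $\Omega$ has a linear order in which every class of every grain is an interval.*

Any chain of refinements meets the criterion. The two grains of the running example do not.

## 5 DISCUSSION

For balanced populations, the worst-case tolerable fault fractions are as follows.

| requirement | informed context | oblivious context |
|---|---|---|
| one grain, named in advance | $1/3$ | $1/3$ |
| most of $k$ grains | order $k^{-1/2}$ | order $k^{-1/2}$ |
| all $k$ grains | $1/(2k+1)$ | order $k^{-3/2}$ |

**The loss needs both crossing grains and different agents.** Agents of one type can all be given the same draw. Nested grains admit a lossless context by Theorem 8. In matched populations, the loss appears only when different types combine the labels of crossing grains in different ways. Histograms and collision probabilities reported one grain at a time cannot reveal this. They are the same for the population of Theorem 2(ii) as for a single uniform type, whose threshold is $1/3$.

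## 6 LIMITATIONS

The exact constant $1/(2k+1)$ is proved only for balanced populations. For matched populations with unbounded dispersion, Proposition 4 places the worst-case exponent between $7/6$ and $2$, and we do not determine it. The impossibility results are worst-case, and Theorem 6 is asymptotic with very large constants. The adversary appends replies and does not choose which honest types to remove. Agents must be able to evaluate the grains on their own outputs. The certified classes depend on the seed and need not all occur in a single reply.

## 7 CONCLUSION

A designed context restores the classical fault budget at any one matched grain, but crossing grains compete for it. For $k$ balanced grains, the worst-case budget is exactly $1/(2k+1)$ when the population is known and of order $k^{-3/2}$ when it is not. A fixed context avoids all loss at matched grains exactly when the classes are intervals of a common order.

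## A PROOFS

For $\xi\in\{\pm1\}^k$, let $p^\xi$ be the uniform law on $\{\xi,-\xi\}$. Any population of such types is balanced. Under any context, for almost every seed there is a function $F:\{\pm1\}^k\to[-1,1]$ such that each type $p^\xi$ has conditional mean $F(\xi)\xi$. Hence
$$\Delta_j=\bigl|\mathbb E_\xi\,F(\xi)\xi_j\bigr|, \tag{2}$$
where $\xi$ indexes a random type of the population.

**Lemma 1.** Given $Z$, honest outputs are i.i.d. from $q_Z$. By the law of large numbers, the honest top-two count margin at grain $j$, divided by $n-f$, tends to $\Delta_j(Z)$. Also $2f/(n-f)\to\delta(\beta)$. The conditional certification probability therefore tends to one when $\min_j\Delta_j>\delta(\beta)$ and to zero when $\min_j\Delta_j<\delta(\beta)$. Apply dominated convergence. ∎

**Theorem 2.** (i) Label the classes $\pm1$ and let $R_{jl}=\mathbb E[g_j(X)g_l(X)]$, with $p\sim\Pi$ and $X\sim p$. Following Bang, choose signs $\varepsilon_j$ that maximise $\sum_{j,l}\delta_j\delta_l\varepsilon_j\varepsilon_lR_{jl}$. Flipping $\varepsilon_j$ cannot increase this sum, so $\varepsilon_j\sum_{l\ne j}\delta_l\varepsilon_lR_{jl}\ge0$. For a fair sign $Z$, set
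$$p_Z(x)=p(x)\Bigl(1+Z\sum_l\delta_l\varepsilon_lg_l(x)\Bigr).$$
This is nonnegative because $\sum_l\delta_l\le1$. It has mass one by balance, and it averages to $p$. Since $R_{jj}=1$, we get $\Delta_j=|\sum_l\delta_l\varepsilon_lR_{jl}|\ge\delta_j$.

(ii) Let $D=\sum_j\delta_j$ and $\delta_{k+1}=\delta_1$. For $1\le i\le k$, let $\xi^i$ have its first $i$ coordinates equal to $+1$ and the rest equal to $-1$. Give $p^{\xi^i}$ weight $w_i=(\delta_i+\delta_{i+1})/(2D)$.

Fix a seed. Put $m_j=\sum_iw_iF(\xi^i)\xi^i_j$ for $j\le k$, and $m_{k+1}=-m_1$. Then $\Delta_j=|m_j|$ and
$$m_j-m_{j+1}=2w_jF(\xi^j)\qquad(1\le j\le k).$$
Suppose $|m_j|\ge\delta_j$ for all $j$. Since $m_{k+1}=-m_1$, some consecutive pair $m_j,m_{j+1}$ has opposite signs. For that pair $\delta_j+\delta_{j+1}\le|m_j-m_{j+1}|\le2w_j$, which forces $D\le1$.

The threshold follows from Lemma 1. Use (i) with $\delta_j=1/k$ when $\delta(\beta)<1/k$, and (ii) with $\delta_j=\delta(\beta)$ when $\delta(\beta)>1/k$. ∎

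**A bound used by Theorems 3 and 5.**

**Lemma 9.** *Suppose $p/2\le p_Z\le3p/2$ for every type. If $\alpha_j\ge3/4$, then $\Delta_j\ge1/4$. Otherwise every most likely class $a$ of $q_Z$ at grain $j$ has $s_j(a)\ge v_j$.*

*Proof.* In the first case, the classes other than the mode of $\mu_j$ have total $q_Z$-mass at most $3/8$. In the second, $\frac32\mu_j(a)\ge q_Z(g_j=a)\ge\alpha_j/2$, so $\mu_j(a)\ge\alpha_j/3$. ∎

**Theorem 3.** Work in $L^2$ of the joint law $\Pi(p)p(x)$. Let $t=1/(4k)$ and
$$e_{j,a}(p,x)=\mathbb 1[g_j(x)=a]-p(g_j=a).$$
For each tuple of classes $c=(c_1,\dots,c_k)$, define
$$V_c=t\sum_je_{j,c_j},\qquad b_c=t\sum_j\mu_j(c_j).$$
Choose a probability vector $\nu$ on these tuples that maximises
$$\sum_c\nu_c\bigl(b_c+\tfrac12\|V_c\|^2\bigr)-\tfrac12\|\bar V\|^2,\qquad\text{where }\bar V=\sum_c\nu_cV_c.$$
The partial derivative in $\nu_c$ is $b_c+\frac12\|V_c-\bar V\|^2-\frac12\|\bar V\|^2$. By first-order optimality on the simplex, every $c$ in the support of $\nu$ maximises
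$$b_c+\tfrac12\|V_c-\bar V\|^2 \tag{3}$$
over all tuples, with $\bar V$ held fixed.

Draw the seed from $\nu$. For seed $c$, let $W=V_c-\bar V$ and $p_c(x)=p(x)(1+W(p,x))$. We have $|W|\le1/2$, and $W$ has mean zero within each type. So $p_c$ is a law and Lemma 9 applies. Averaging over $c\sim\nu$ gives Eq. (1). The zero means also give
$$q_c(g_j=a)=\mu_j(a)+\langle W,e_{j,a}\rangle.$$

Fix $j$ and $a\ne c_j$, and put $d=e_{j,c_j}-e_{j,a}$. Replacing $c_j$ by $a$ cannot increase (3), so
$$0\le t\bigl(\mu_j(c_j)-\mu_j(a)\bigr)+\tfrac12\|W\|^2-\tfrac12\|W-td\|^2.$$
Expanding and dividing by $t$ gives
$$q_c(g_j=c_j)-q_c(g_j=a)\ge\tfrac t2\|d\|^2.$$

Let $Y(x)=\mathbb 1[g_j(x)=c_j]-\mathbb 1[g_j(x)=a]$. With $X,X'$ as in Definition 3,
$$\|d\|^2=\tfrac12\mathbb E\bigl(Y(X)-Y(X')\bigr)^2\ge s_j(c_j),$$
because the square is at least one when exactly one draw lies in class $c_j$. Thus $c_j$ is a most likely class and $\Delta_j\ge s_j(c_j)/(8k)$. Lemma 9 finishes both cases. ∎

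**Proposition 4.** (i) First draw classes $a_j\sim\mu_j$ and replace each type by
$$p'=\tfrac78\,p+\tfrac1{8k}\sum_jp(\,\cdot\mid g_j=a_j).$$
Matching gives $\mathbb Ep'=p$. Use primes for the parameters of the new population, and note that $\alpha'_j\ge1/(8k)$.

If $\alpha'_j<3/4$, then $\frac78\mu_j(a)<\frac34$ for every class $a$. Every new type then has $p'(g_j\ne a)\ge\frac78(1-\mu_j(a))\ge\frac18$. Hence $s'_j(a)\ge\mu'_j(a)/8$ and $v'_j\ge\alpha'_j/24\ge1/(192k)$. The last bound also holds when $\alpha'_j\ge3/4$. Now apply Theorem 3 to the new population.

(ii) Write $k=s^3$, $r=s^2$, $L=k^3$ and $\lambda=64/s$. Outputs have $k$ coordinates, which are the grains. Each coordinate is either a sign or a symbol from a disjoint copy of $\mathbb Z_L$.

A type is specified by three independent vectors $y,\xi,b$. Here $y\in\mathbb Z_L^k$ and $\xi\in\{\pm1\}^k$ are uniform. With probability $\lambda$, the vector $b\in[r]^k$ is uniform and the type is called *scattered*. Otherwise $b=(1,\dots,1)$ and the type is called *aligned*. To produce an output, the type draws independent uniform $T\in\mathbb Z_L$, $\zeta\in\{\pm1\}$ and $B\in[r]$. Coordinate $j$ is the sign $\zeta\xi_j$ if $b_j=B$, and the symbol $y_j+T$ otherwise. The population is matched.

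Fix a seed. At grain $j$, let $d_j$ be the largest mass of a symbol, $\ell_j$ the total mass of the signs, and $u_j$ the mass of $+$ minus the mass of $-$.

*Symbols are light.* Choose a most likely symbol $c_j$ at each grain. For all but a fraction $k^2/L=1/k$ of types, the values $c_j-y_j$ are distinct, so each output matches at most one $c_j$. Hence $\sum_jd_j\le2$, and at most $k/4$ grains have $d_j\ge8/k$.

*Signs are unavoidable.* Fix $J\subseteq[k]$ with $|J|\ge k/2$. For large $k$, Chernoff's inequality and a union bound show that at least half the scattered types have $|\{j\in J:b_j=B\}|\ge|J|/(2r)$ for every $B$. Therefore
$$\sum_{j\in J}\ell_j\ge\frac{\lambda|J|}{4r}=\frac{16|J|}k.$$
So fewer than $k/2$ grains have $\ell_j<16/k$. At least $k/4$ grains thus have a sign as their mode, and at these $\Delta_j\le|u_j|$. This gives $\min_j\Delta_j\le\frac4k\sum_j|u_j|$.

*Signs are nearly tied.* Choose signs $\varepsilon_j$ with $\sum_j|u_j|=\sum_j\varepsilon_ju_j$. By Bernstein's inequality, scattered types contribute to this sum at most
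$$\lambda\,\mathbb E\max_B\Bigl|\sum_j\varepsilon_j\xi_j\mathbb 1[b_j=B]\Bigr|=O\bigl(\lambda\sqrt{s\log k}\bigr).$$
Let $\tau_Z$ be the probability, given the seed, that an agent is aligned and outputs signs. By Eq. (1), $\mathbb E\tau_Z\le1/r$. By Hoeffding's inequality, $|\sum_j\varepsilon_j\xi_j|\le2\sqrt{k\log k}$ outside a fraction $2/k^2$ of types. Aligned types therefore contribute at most $2\tau_Z\sqrt{k\log k}+2/k$. Averaging over the seed gives $\mathbb E\sum_j|u_j|=O(k^{-1/6}\sqrt{\log k})$. ∎

**Theorem 5.** Since $\psi$ is odd, the rule has conditional law
$$p_Z(x)=p(x)\bigl(1+\mathbb E_{X'\sim p}\,\psi(S(x)-S(X'))\bigr).$$
The symmetry $G\mapsto-G$ gives Eq. (1). Since $|\psi|\le1/2$, Lemma 9 applies. It settles the case $\alpha_j\ge3/4$, because the claimed bound exceeds one for $\delta\ge1/4$.

Otherwise, fix a class $a$ with $s_j(a)\ge v_j$, and fix all scores except $u=G_j(a)$. With $X,X'$ as in Definition 3 and $D=S(X)-S(X')$,
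$$q_Z(g_j=b)=\mu_j(b)+\mathbb E\bigl[\mathbb 1[g_j(X)=b]\,\psi(D)\bigr].$$
For $b\ne a$ this is nonincreasing in $u$. For $b=a$ its derivative is $k^{-1/2}s_j(a)\,\mathbb E[\psi'(D)\mid E]$, where $E=\{g_j(X)=a,\ g_j(X')\ne a\}$.

On $E$, write $D=D_0+u/\sqrt k$, so that $D^2\le2D_0^2+2$. Let $B=\mathbb E[D_0^2\mid E]$, which depends only on the fixed scores. Jensen's inequality gives
$$\mathbb E[\psi'(D)\mid E]\ge\frac1{\pi(3+2B)}.$$
The lead of $a$ over its strongest rival therefore increases in $u$ at rate at least $v_j/(\pi(3+2B)\sqrt k)$.

The scores are independent and centred with variance $1/3$, so $\mathbb EB\le2/3$. Since $u$ has density $1/2$, the lead lies in $[0,\delta]$ with probability at most
$$\frac{\pi(3+4/3)}{2}\cdot\frac{\delta\sqrt k}{v_j}\le\frac{7\delta\sqrt k}{v_j}.$$
By Lemma 9, the event $\Delta_j\le\delta$ requires this for some class with $s_j(a)\ge v_j$. There are at most $1/v_j$ such classes, because $\sum_as_j(a)\le1$. ∎

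**Theorem 6.** Write $\delta_k=\omega k^{-3/2}$. Decreasing $\delta_k$ only strengthens the claim, so assume $\omega\to\infty$ and $\omega\le\sqrt k$.

For an oblivious context, the function $F$ in Eq. (2) does not depend on the population. We construct a random population such that, for *every* sequence of functions $F=F_k$ with $|F|\le1$, the event $\min_j\Delta_j\ge\delta_k$ has probability tending to zero. The convergence is then uniform in $F$. Averaging over the seed and applying Fubini's theorem yields the fixed populations $\Pi_k$.

*Step 1: the population.* Let $\rho=3^{-50}$. Draw centres $U^1,\dots,U^k$ uniformly from the cube and weights $W_1,\dots,W_k$ from the unit exponential law, all independently. To draw a type $p^\xi$, choose $i$ with probability proportional to $W_i$ and obtain $\xi$ by flipping each coordinate of $U^i$ independently with probability $(1-\rho)/2$.

Let $\chi_I(x)=\prod_{j\in I}x_j$, and let $T_\rho$ be the noise operator, $T_\rho\chi_I=\rho^{|I|}\chi_I$. Norms below use the uniform measure on the cube. By Eq. (2),
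$$\Delta_j=\frac{\bigl|\sum_iW_iV_j(U^i)\bigr|}{\sum_iW_i},\qquad V_j=T_\rho(F\chi_j). \tag{4}$$

*Step 2: many nearly orthogonal coordinates.* Bonami's inequality states that $\|T_{1/\sqrt3}\Phi\|_4\le\|\Phi\|_2$ for every real function $\Phi$ on the cube. Since $\sqrt3\rho=\rho^{0.99}$, combining it with Hölder's inequality on the Fourier coefficients gives, for $|\Phi|\le1$,
$$\|T_\rho\Phi\|_4\le\|T_{\sqrt3\rho}\Phi\|_2\le\|T_\rho\Phi\|_2^{0.99}. \tag{5}$$
Put $H=T_\rho F$ and $\sigma=\|H\|_2\le1$. Comparing Fourier expansions shows that $V_j=\rho\chi_jH+R_j$, where
$$R_j=(1-\rho^2)\sum_{I\ni j}\rho^{|I|-1}\widehat F(I)\chi_{I\setminus\{j\}}.$$
Using $|I|\le3^{|I|}$, Eq. (5) and $\mathbb EV_j=\widehat F(\{j\})$, we obtain
$$\sum_j\|R_j\|_2^2\le\rho^{-2}\sigma^{1.98},\qquad\sum_j(\mathbb EV_j)^2\le\rho^{-2}\sigma^2. \tag{6}$$

If $\sigma\le k^{-2}$, then $\mathbb E\Delta_1\le\|V_1\|_2=O(k^{-1.98})$, and Markov's inequality gives the claim. So consider the $k$ with $\sigma>k^{-2}$. Put $\bar H=H/\sigma$ and $Y_j=V_j/(\rho\sigma)$. Eqs. (5)–(6) and Parseval's identity give
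$$\sum_j\|Y_j-\chi_j\bar H\|_2^2=O(k^{0.04}),\qquad \sum_j(\mathbb EY_j)^2\le\rho^{-4},$$
$$\sum_{j<l}\bigl(\mathbb E\,\bar H^2\chi_j\chi_l\bigr)^2\le\|\bar H\|_4^4\le k^{0.08}.$$
Delete the following indices:

- those with $\|Y_j-\chi_j\bar H\|_2>k^{-1/4}$, of which there are $O(k^{0.54})$;
- those with $|\mathbb EY_j|>2\rho^{-2}k^{-1/2}$, of which there are at most $k/4$;
- both members of each pair with $|\mathbb E\,\bar H^2\chi_j\chi_l|>k^{-1/4}$, at most $2k^{0.58}$ in all.

For large $k$, the remaining set $J$ has size at least $k/2$. Uniformly over $j,l\in J$,
$$\mathbb EY_jY_l=\mathbb 1[j=l]+o(1),\qquad \mathbb EY_j=O(k^{-1/2}),\qquad \mathbb EY_j^4=O(k^{0.08}). \tag{7}$$
The last estimate is Eq. (5) for $\Phi=F\chi_j$, together with $\|V_j\|_2\le2\rho\sigma$.

*Step 3: a local limit theorem.* Let $N_j$ be independent standard normal variables, used only in the analysis, and set
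$$A_j=(2k)^{-1/2}\sum_iW_iY_j(U^i)+k^{-2}N_j.$$
By Eq. (7), the means $a_j=\mathbb EA_j$ are bounded by an absolute constant for $j\in J$. We claim that the densities of $A_j-a_j$ and of $(A_j-a_j,A_l-a_l)$ converge in supremum norm to the standard normal densities, uniformly over distinct $j,l\in J$.

Take any sequence of such indices or pairs. Let $Y$ be the corresponding vector in dimension one or two, evaluated at a uniform point, and let $W$ be an independent unit exponential variable. The vector $WY$ has covariance $2\,\mathrm{Id}+o(1)$ and fourth moment $o(k)$. By Lyapunov's central limit theorem, the characteristic functions of the centred sums converge pointwise to $e^{-|t|^2/2}$.

To upgrade this to $L^1$ convergence, integrate over $W$:
$$\bigl|\mathbb Ee^{i\langle t,WY\rangle}\bigr|\le\varphi(t):=\mathbb E\bigl(1+\langle t,Y\rangle^2\bigr)^{-1/2}.$$
For large $k$ we have $\mathbb E|Y|^4\le\kappa:=k^{0.1}$. The inequality $(1+x)^{-1/2}\le1-x/2+3x^2/8$, valid for $x\ge0$, gives $\varphi(t)\le1-|t|^2/4$ whenever $|t|^2\le1/(2\kappa)$. Since $\varphi$ is nonincreasing along rays,
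$$\varphi(t)\le1-\tfrac14\min\{|t|^2,1/(2\kappa)\}\qquad\text{for all }t.$$
The characteristic function of the smoothed sum is therefore bounded in modulus by
$$e^{-|t|^2/8}+e^{-k/(8\kappa)}e^{-|t|^2/(2k^4)}.$$
The first term is a fixed integrable function. The second has integral $O(k^4e^{-k^{0.9}/8})=o(1)$. So the characteristic functions converge in $L^1$, and Fourier inversion proves the claim.

*Step 4: some grain is nearly tied.* Let $M$ count the $j\in J$ with $|A_j|\le\omega/(4k)$. By Step 3, each of these events has probability
$$P_j=(1+o(1))\,\frac{\omega}{2k}\cdot\frac{e^{-a_j^2/2}}{\sqrt{2\pi}},$$
and each pair has joint probability $(1+o(1))P_jP_l$, uniformly. Hence $\mathbb EM\to\infty$ and $\operatorname{Var}M\le\mathbb EM+o((\mathbb EM)^2)$. By Chebyshev's inequality, $M>0$ with probability tending to one.

Also with probability tending to one, $\max_j|N_j|\le k$ and $\sum_iW_i\ge k/2$. On these events, Eq. (4) gives some $j$ with
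$$\Delta_j\le\frac2k\,\rho\sigma\sqrt{2k}\,\Bigl(\frac{\omega}{4k}+\frac1k\Bigr)<\omega k^{-3/2}.\qquad∎$$

**Proposition 7.** Take the types $p^\xi$ with $\xi$ uniform on the cube. By Eq. (2), $\Delta_j=|\widehat F(\{j\})|$. Parseval's identity gives $\sum_j\Delta_j^2\le\|F\|_2^2\le1$. ∎

**Theorem 8.** Suppose such an order exists. Draw $Z$ uniformly from $(0,1)$ and let each agent output the $Z$-quantile of its law. The classes of $g_j$ are intervals, so the class of this quantile depends only on $Z$ and the agent's class law at grain $j$. This context is lossless.

For the converse we use Tucker's asteroidal-triple theorem (Tucker, 1972). It states that if no linear order makes every member of a finite set family an interval, then there are three distinct elements, any two of which are joined by a chain avoiding the third. A *chain avoiding $x$* is a sequence of elements in which each consecutive pair lies in a member of the family that does not contain $x$. Apply this to the family of all classes of all grains, and call the three elements $x,y,z$.

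Suppose a lossless context exists. For $u\ne w$, let $B_{uw}$ be the mass that the uniform law on $\{u,w\}$ places on $u$, given the seed. Almost surely $B_{uw}+B_{wu}=1$.

If $w,w'$ lie in one class of $g_j$ that does not contain $u$, then the uniform laws on $\{u,w\}$ and $\{u,w'\}$ form a population matched at $j$. Losslessness forces $B_{uw}=B_{uw'}\in\{0,1\}$ almost surely. Following the three chains gives
$$B_{xy}=B_{xz}=:b_x,\qquad B_{yx}=B_{yz}=:b_y,\qquad B_{zx}=B_{zy}=:b_z,$$
with $b_x,b_y,b_z\in\{0,1\}$. But $b_x+b_y=b_y+b_z=b_z+b_x=1$ forces all three to equal $1/2$, a contradiction. ∎
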